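\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\QM}{QM}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hgt}{ht}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{ques}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of the lifted Positivstellensatz]
{Limits of the lifted Positivstellensatz:\\ universality and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

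\begin{abstract}
The Positivstellensatz of Klep and Nie certifies that the projection of a set
$\{(x,y): G(x,y)\succeq0\}$ lies in another projected set. It uses the lifting
variables $y$ both in the multipliers and in the archimedean hypothesis. We study
what happens when either use is restricted. First, bound the degree of the
multipliers in $y$, and test polynomials in a prescribed part of the remaining
coordinates. The set cut out by the certifiable polynomials can then be any
effectively closed set containing the unit ball, such as a dilate of the
Mandelbrot set, even though the quadratic module is archimedean and the projection
is a ball. Second, allow all multipliers, but assume the archimedean condition only
after $y$ is eliminated. It is then undecidable whether a given description $G$ of
$[-1,1]$ yields a certificate for $[-1,1]\subseteq[-2,2]$. This holds even if $G$
defines a compact set and consists of a linear pencil and one scalar quadratic
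inequality. The weakened archimedean condition is itself undecidable.
\end{abstract}

\maketitle

\section{Introduction}

Many sets in optimization are given as projections, and one would like to certify
their containment without computing the projection. A symmetric matrix polynomial
$G(x,y)$ determines the sets
\[
S_G:=\{(x,y): G(x,y)\succeq0\},\qquad P_G:=\{x:\exists y,\ G(x,y)\succeq0\}.
\]
The variables $y$ are the \emph{lifting variables}. For a second symmetric matrix
polynomial $Q(x,z)$, Klep and Nie \cite{KN} proposed the certificate
\begin{equation}\label{eq:cert}
Q(x,p(x))=V_0(x,y)^TV_0(x,y)+\sum_i V_i(x,y)^TG(x,y)V_i(x,y)
\end{equation}
for $P_G\subseteq P_Q$, where $p$ is a tuple of polynomials and the $V_i$ are matrix
polynomials. The right hand sides of \eqref{eq:cert} form the quadratic module
$\QM(G)$. Suppose that $Q$ is linear in $z$ and that $Q(x,z)\succ0$ is solvable for
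every $x\in P_G$. If $\QM(G)$ is archimedean, then a certificate exists
\cite[Theorem 3.1]{KN}.

The containment concerns $x$ only, so two improvements suggest themselves.

The first is to take the multipliers $V_i$ independent of $y$, which makes the
semidefinite programs smaller. Klep and Nie ask when this can be done
\cite[Question 5.2]{KN}. For a strictly feasible linear pencil with bounded
projection, such multipliers suffice by work of Gouveia and Netzer \cite{GN}; see
Kellner \cite{Kel} for matrix polynomials. A degenerate pencil can require $y$
\cite[Example 4.4]{KN}.

The second is to assume only that
\[
M(G):=\QM(G)\cap\R[x]
\]
is archimedean. For linear pencils $G,Q$ with $P_G$ closed, this is enough
\cite[Theorem 4.1 and Corollary 4.2]{KN}. It is not enough for all $G$: in
\cite[Example 3.7]{KN} one has $P_G=(-1,1)$, while $M(G)$ is generated by $2-x^2$.

These examples leave open whether the good cases can be recognized. There is some
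reason to hope so. For scalar constraints, it is decidable whether $\QM(G)$ is
archimedean. This was proved by Canto Cabral \cite{Cab} in dimension two and by
Wagner \cite{Wag} in general, starting from a criterion of Jacobi and Prestel
\cite{JP}. The membership problem for finitely generated quadratic modules in one
variable was solved by Augustin \cite{Aug}.

\subsection*{Contributions}

We show that for neither improvement can the good cases be recognized by an
algorithm. The obstructions occur for polynomials that are strictly positive on
$P_G$, and with no variables $z$ at all. All matrix polynomials $G$ that we
construct have rational coefficients.

\begin{enumerate}[label={\rm(\Roman*)}]
\item Split the coordinates of the projection into two groups $(x,w)$, and let
$P_G$ be the unit ball in $(x,w)$-space. Fix $d\geq0$. Consider the polynomials
$f(x)$ that have a certificate with multipliers of degree at most $d$ in $y$, and
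the set on which all of them are nonnegative. We determine which sets arise as $w$
and $G$ vary: exactly the effectively closed sets that contain the unit ball. One
lifting variable suffices, with $G$ diagonal and $\QM(G)$ archimedean. This is
Theorem~\ref{thm:univ}. In particular, there is one fixed such $G$ for which it is
undecidable whether $\lambda-x$, for rational $\lambda\geq3/2$, has a certificate
independent of $y$.

\item Allow arbitrary multipliers. From a program and its input we construct $G$
such that $P_G$ is the unit ball. If the program halts, every matrix polynomial that
is positive definite on the ball has a certificate. If it does not, $M(G)$ is
generated by $R^2-|x|^2$, for a prescribed rational $R>1$. In both cases $M(G)$ is
archimedean. This is Theorem~\ref{thm:switch}. A variant shows that archimedeanness
of $M(G)$ is undecidable, in contrast with Wagner's theorem on $\QM(G)$.

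\item The conclusions of (II) persist when $S_G$ is compact and $G$ is a linear
pencil together with one scalar quadratic inequality. Thus
\cite[Theorem 4.1]{KN} does not tolerate even one arbitrary quadratic constraint.
They also persist for preorderings, if $S_G$ is allowed to be unbounded. See
Theorem~\ref{thm:forms} and Corollary~\ref{cor:undec}.
\end{enumerate}

We know of no earlier result that realizes arbitrary effectively closed sets as in
(I), or that gives undecidability under the hypotheses of (II). Several of our tools
have precedents. Unbounded parts of a semialgebraic set are a standard source of
degree restrictions on certificates \cite{Net}. The difference between being bounded
on $S_G$ and having a certificate of boundedness was studied by Schweighofer
\cite{Schw}. Polynomial solvability of linear partial differential and difference
equations is undecidable \cite{AP}, and Collatz-type maps are encoded by functional
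equations in \cite{BM,Bur}. Other borrowed ideas are credited where they are used.

Section~\ref{sc:pre} collects the results we cite. Section~\ref{sc:univ} proves (I),
and Section~\ref{sc:arch} proves (II) and (III). Section~\ref{sc:con} lists open
questions.

\section{Preliminaries}\label{sc:pre}

\subsection{Notation}

Let $\N=\{0,1,\ldots\}$ and $x=(x_1,\ldots,x_n)$ with $n\geq1$. We write $|\cdot|$
for the Euclidean norm, $\B$ for the closed unit ball of $\R^n$, and $e_i$ for the
standard unit vectors. We abbreviate ``sum of squares'' to sos.

The set of $\ell\times\ell$ right hand sides of \eqref{eq:cert} is $\QM_\ell(G)$.
Its elements that involve only $x$ form $M_\ell(G)$. We omit $\ell$ when $\ell=1$. A
quadratic module of polynomials is \emph{archimedean} if it contains some $g$ for
which $\{g\geq0\}$ is compact. For $M(G)$, this set is taken in $\R^n$.

A list of polynomials is identified with a diagonal matrix $G$. Then $\QM_\ell(G)$
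consists of the sums of terms $g\,pp^T$, where $g$ is $1$ or an entry of the list and
$p$ is a vector of polynomials. For any $G$, if $g\in\QM(G)$ then
$g\,pp^T\in\QM_\ell(G)$. Every polynomial is a difference of two squares. Hence if
$\pm g\in\QM(G)$, then $\QM(G)$ contains the ideal $(g)$.

\subsection{Matrix Positivstellensatz}

\begin{theorem}[Scherer and Hol \cite{SH}]\label{thm:SH}
If $\QM(G)$ is archimedean, then $\QM_\ell(G)$ contains every symmetric
$\ell\times\ell$ matrix polynomial that is positive definite on $S_G$.
\end{theorem}

To show that certificates do not exist, we use the following observation.

\begin{lemma}\label{lem:strip}
Let $p(a,b)$ be a polynomial in two tuples of variables. Suppose that
$b\mapsto p(a,b)$ is bounded for each $a$ in a set with nonempty interior. Then $p$
does not involve $b$.
\end{lemma}

\begin{proof}
A bounded polynomial is constant. So the coefficient of each nonconstant monomial in
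$b$ is a polynomial in $a$ that vanishes on an open set.
\end{proof}

\subsection{Computability}

A set $F\subseteq\R^n$ is \emph{effectively closed} if its complement is the union
of a computably enumerable family of open balls with rational centers and radii.

\begin{theorem}[Davis, Putnam, Robinson and Matiyasevich; see \cite{Mat}]
\label{thm:MRDP}
For every computably enumerable set $\mathcal E\subseteq\N^j$ there is an integer
polynomial $D(\theta,\theta')$ such that $\theta\in\N^j$ lies in $\mathcal E$ if and
only if $D(\theta,\theta')=0$ for some tuple $\theta'$ of natural numbers.
\end{theorem}

Let $m\geq2$ and $\cR\subseteq\{0,\ldots,m-1\}$, and let $\alpha_r\geq1$ and
$\beta_r\geq0$ be integers for $r\in\cR$. Define a partial map on $\N$ by
\begin{equation}\label{eq:T}
T(mj+r)=\alpha_rj+\beta_r\qquad(j\in\N,\ r\in\cR).
\end{equation}
We say that $N$ \emph{halts} if the orbit $N,T(N),T^2(N),\ldots$ reaches a number at
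which $T$ is undefined. In that case $\hgt(N)$ denotes the largest number in the
orbit.

\begin{theorem}[Conway \cite{Con}]\label{thm:Conway}
There is a map \eqref{eq:T} for which the set of halting $N$ is undecidable.
\end{theorem}

Conway's programs multiply $N$ by the first fraction in a fixed list that gives an
integer, and stop if there is none. They have the form \eqref{eq:T}, with $m$ a
common multiple of the denominators. We fix such a $T$ from now on. No computable
function bounds $\hgt(N)$ for all halting $N$. Otherwise one could decide halting by
following the orbit until it ends, repeats or exceeds the bound.

\section{Multipliers of Bounded Degree in the Lifting Variables}\label{sc:univ}

In this section $G=G(x,w,y)$, and $P_G$ is the projection of $S_G$ to
$(x,w)$-space. We test polynomials that depend on $x$ alone. Let $M^d(G)$ be the set
of $f\in\R[x]$ that can be written as
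\[
f=V_0^TV_0+\sum_iV_i^TGV_i,
\]
where all multipliers, including $V_0$, have degree at most $d$ in $y$. Their degrees
in $(x,w)$ are unrestricted. Put
\[
F_d(G):=\{x\in\R^n: f(x)\geq0\text{ for all }f\in M^d(G)\}.
\]
Suppose that $\QM(G)$ is archimedean and $P_G$ is the unit ball. Without the degree
restriction, Theorem~\ref{thm:SH} would make this set equal to $\B$.

\begin{theorem}\label{thm:univ}
Let $d\in\N$ and $F\subseteq\R^n$. The following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item $F$ is effectively closed and contains $\B$.
\item There are tuples of variables $w,y$ and a symmetric matrix polynomial
$G(x,w,y)$ with rational coefficients such that $P_G$ is the unit ball in
$(x,w)$-space and $F=F_d(G)$.
\end{enumerate}
In {\rm(b)} one can take $G$ diagonal, $y$ a single variable and $\QM(G)$
archimedean. If $F$ is compact, one can also arrange that every symmetric matrix
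polynomial in $x$ that is positive definite on $F$ has a certificate whose
multipliers are independent of $y$.
\end{theorem}

The proof has three steps. We describe $F$ by inequalities indexed by integer
points. We then obtain averages of these inequalities from a linear system with sos
unknowns. Finally, we store that system in the coefficients of the powers of $y$.

\subsection{Averages over integer points}

\begin{lemma}\label{lem:Phi}
If $F$ is effectively closed, there are $k\geq1$ and
$\Phi\in\Z[x,\nu_1,\ldots,\nu_k]$, of degree at most two in $x$, such that
\[
F=\{x\in\R^n:\Phi(x,\nu)\geq0\text{ for all }\nu\in\N^k\}.
\]
\end{lemma}

\begin{proof}
Write each enumerated ball as $\{x:|bx-a+a'|<r\}$ with $a,a'\in\N^n$ and $b,r\in\N$.
The resulting tuples $\theta=(a,a',b,r)$ form a computably enumerable set. Take $D$
from Theorem~\ref{thm:MRDP}, put $\nu=(\theta,\theta')$, and let
\[
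\Phi=|bx-a+a'|^2+r^2\big(D(\nu)^2-1\big).
\]
If $D(\nu)\neq0$, then $\Phi(\cdot,\nu)\geq0$ everywhere. If $D(\nu)=0$, then
$\Phi(\cdot,\nu)$ is negative exactly on the ball given by $\theta$.
\end{proof}

Let $\E$ be the expectation for independent Poisson variables $\nu_1,\ldots,\nu_k$
of mean one. Thus $\nu\in\N^k$ has probability $\pi(\nu)=e^{-k}/(\nu_1!\cdots\nu_k!)$.
For $q\in\R[\nu]$ put
\[
(\Delta_iq)(\nu):=q(\nu+e_i)-\nu_iq(\nu).
\]
The first claim below is the Stein--Chen identity \cite{Chen}. Part (b) is an
instance of testing nonnegativity against sos densities, as in Lasserre \cite{Las}.

\begin{lemma}\label{lem:Poisson}
\begin{enumerate}[label={\rm(\alph*)}]
\item $\E[\Delta_iq]=0$ for all $q\in\R[\nu]$. Every polynomial of mean zero has the
form $\sum_i\Delta_iq_i$.
\item For each $\nu^0\in\N^k$ there are squares $\rho_K\in\R[\nu]$ such that
$\E[\rho_K\varphi]\to\varphi(\nu^0)$ as $K\to\infty$, for every $\varphi\in\R[\nu]$.
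\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $\sum_jq(j+1)/j!=\sum_jjq(j)/j!$. If
$\gamma_i\geq1$, then $\nu^\gamma+\Delta_i(\nu^{\gamma-e_i})$ has smaller degree than
$\nu^\gamma$. By induction, every polynomial is a constant plus some
$\sum_i\Delta_iq_i$. The constant is its mean.

(b) For integers $0\leq a\leq K$, let $L_{a,K}$ be the polynomial of degree $K$ that
is $1$ at $a$ and $0$ at the other points of $\{0,\ldots,K\}$. For an integer $j>K$,
\[
|L_{a,K}(j)|=\binom ja\binom{j-a-1}{K-a}\leq4^j.
\]
So $p_K=\prod_iL_{\nu^0_i,K}(\nu_i)$ tends pointwise on $\N^k$ to the indicator
function of $\nu^0$, and $|p_K(\nu)|\leq4^{\nu_1+\cdots+\nu_k}$. Take
$\rho_K=p_K^2/\pi(\nu^0)$ and use dominated convergence.
\end{proof}

\subsection{A linear system with sos unknowns}

Fix an effectively closed $F\supseteq\B$, and take $\Phi$ from Lemma~\ref{lem:Phi}.
Let $w=(\nu,\nu',\tau)$, where $\nu'$ is a second $k$-tuple and $\tau$ is one
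variable. In $\R[x,w]$ consider the ideals
\[
I_0=(\tau,\ \nu'-\nu),\qquad I_i=(\tau,\ \nu'+e_i-\nu)\quad(1\leq i\leq k),
\]
where a vector stands for the list of its entries. Let $\Sigma$ be the set of sos
polynomials in $\R[x,w]$. For $c,\sigma\in\Sigma$ write
\[
\psi:=c+\sigma\,(1-|x|^2).
\]
We call $(c,\sigma)$ \emph{feasible} if there are $\rho\in\Sigma$ and
$q_i,q_i'\in\R[x,w]$ such that, for $1\leq i\leq k$,
\begin{gather}
c\pm\tau q_i\in\QM(1-|\nu|^2-\tau^2),\qquad
c\pm\tau q_i'\in\QM(1-|\nu'|^2-\tau^2),\label{eq:dom}\\
q_i-q_i'\in I_i,\label{eq:shift}\\
\psi-\rho\,\Phi(x,\nu)-\sum_{i=1}^k(q_i'-\nu_iq_i)\in\Sigma+I_0.\label{eq:stein}
\end{gather}
The quadratic modules in \eqref{eq:dom} are formed in $\R[x,w]$.

\begin{prop}\label{pro:system}
\begin{enumerate}[label={\rm(\alph*)}]
\item If $(c,\sigma)$ is feasible and $c,\sigma\in\R[x]$, then $\psi\geq0$ on $F$.
\item For each $x^0\notin F$ there is a feasible pair with $c,\sigma\in\R[x]$ and
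$\psi(x^0)<0$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Fix $x\in F$. By \eqref{eq:dom}, we have $|\tau q_i|\leq c(x)$ whenever
$|\nu|^2+\tau^2\leq1$, for every $\nu'$. Lemma~\ref{lem:strip} shows that $q_i$ does
not involve $\nu'$. Likewise $q_i'$ does not involve $\nu$. Now set $\tau=0$. Then
\eqref{eq:shift} says that $q_i'(\nu')=q_i(\nu'+e_i)$. Setting also $\nu'=\nu$ in
\eqref{eq:stein} gives
\[
\psi(x)\geq\rho(x,\nu,\nu,0)\,\Phi(x,\nu)+\sum_i(\Delta_iq_i)(\nu).
\]
The first term on the right is nonnegative on $\N^k$, and the second has mean zero.
Hence $\psi(x)\geq0$.

(b) Choose $\nu^0\in\N^k$ with $\Phi(x^0,\nu^0)<0$. By Lemma~\ref{lem:Poisson}(b),
there is a square $\rho\in\R[\nu]$ such that the polynomial
$\varphi(x):=\E[\rho\,\Phi(x,\cdot)]$ is negative at $x^0$. Put $\hat x=(1,x)$ and
choose $\epsilon>0$ so small that $\varphi+2\epsilon|\hat x|^2$ is negative at $x^0$.
Since $\varphi\geq0$ on $F\supseteq\B$, Theorem~\ref{thm:SH} gives sos polynomials
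$c_0,\sigma\in\R[x]$ with
\[
\varphi+\epsilon|\hat x|^2=c_0+\sigma\,(1-|x|^2).
\]
Let $c=c_0+\epsilon|\hat x|^2$. Then $\psi=\varphi+2\epsilon|\hat x|^2$, and it
remains to prove feasibility.

Apply Lemma~\ref{lem:Poisson}(a) to the coefficient of each monomial in $x$. This
gives $q_i^0\in\R[x,\nu]$, of degree at most two in $x$, with
$\varphi-\rho\Phi=\sum_i\Delta_iq_i^0$. For $K\in\N$ put
\[
q_i=(1-\tau^2)^Kq_i^0(x,\nu),\qquad q_i'=(1-\tau^2)^Kq_i^0(x,\nu'+e_i).
\]
Then \eqref{eq:shift} holds. The left side of \eqref{eq:stein} is congruent to
$2\epsilon|\hat x|^2$ modulo $I_0$, so \eqref{eq:stein} holds too.

Write $q_i^0=\hat x^TA_i(\nu)\hat x$ with $A_i$ a symmetric matrix polynomial. As
$K\to\infty$, the function $\tau(1-\tau^2)^K$ tends to zero uniformly on $[-1,1]$.
So for large $K$,
\[
\epsilon I\pm\tau(1-\tau^2)^KA_i(\nu)\succ0\quad\text{on }\{|\nu|^2+\tau^2\leq1\}.
\]
By Theorem~\ref{thm:SH}, these matrices lie in $\QM_{n+1}(1-|\nu|^2-\tau^2)$.
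Multiply by $\hat x^T$ and $\hat x$, and add $c_0$. This gives the first half of
\eqref{eq:dom}. The second half follows in the same way from $A_i(\nu'+e_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
(b)$\Rightarrow$(a). Every $f\in M^d(G)$ is nonnegative on $P_G$, so
$\B\subseteq F_d(G)$. Fix a rational ball and a bound on the total degree of the
multipliers. By the Gram matrix method, the existence of an $f\in M^d(G)$ that has
such a certificate and is negative on the ball is a first order statement over $\R$
with rational coefficients. It is decidable by Tarski's theorem. Running through all
balls and bounds enumerates a family of balls whose union is the complement of
$F_d(G)$.

(a)$\Rightarrow$(b). Write each membership in \eqref{eq:dom}--\eqref{eq:stein} as an
identity with unknown multipliers. Replace each unrestricted unknown polynomial by a
difference of two sos unknowns. The result is a homogeneous linear system
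\begin{equation}\label{eq:sys}
\sum_{l=1}^Lb_{jl}\,\sigma_l=0\quad(1\leq j\leq J),\qquad b_{jl}\in\Q[x,w].
\end{equation}
A pair is feasible if and only if it equals $(\sigma_1,\sigma_2)$ for a solution of
\eqref{eq:sys} in $\Sigma^L$.

Put $a_1=1$, $a_2=1-|x|^2$ and $a_l=0$ for $l>2$. Let $y$ be one variable and
$\delta=2d+1$. Let $G$ be the list
\[
g_0=1-|x|^2-|w|^2-y^{2J\delta},\qquad
g_l=a_l+\sum_{j=1}^Jb_{jl}\,y^{j\delta}\quad(1\leq l\leq L),\qquad g_*.
\]
If $F$ is compact, $g_*=R^2-|x|^2$ for an integer $R$ with $F\subseteq R\B$.
Otherwise $g_*=1$. The entry $g_0$ makes $\QM(G)$ archimedean and confines $P_G$ to
the unit ball. Taking $y=0$ shows that $P_G$ is the whole unit ball.

Let $f\in M^d(G)$. Then $f$ is a combination of $1$ and the entries of $G$, with sos
coefficients of degree less than $\delta$ in $y$. Let
$s,\sigma_0,\ldots,\sigma_L,\sigma_*\in\Sigma$ be their values at $y=0$. Only these
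values contribute to the powers of $y$ whose exponent is divisible by $\delta$. The
coefficient of $y^{2J\delta}$ gives $\sigma_0=0$. The coefficients of
$y^\delta,\ldots,y^{J\delta}$ give \eqref{eq:sys}. The coefficient of $y^0$ gives
\[
f(x)=s+\sigma_1+\sigma_2\,(1-|x|^2)+\sigma_*g_*.
\]
For $|x|<1$, all four terms are nonnegative for every $w$. So $\sigma_1$ and
$\sigma_2$ are bounded in $w$, and they lie in $\R[x]$ by Lemma~\ref{lem:strip}.
Proposition~\ref{pro:system}(a) now shows that $f\geq0$ on $F$. Thus
$F\subseteq F_d(G)$.

If $x^0\notin F$, take a solution of \eqref{eq:sys} from
Proposition~\ref{pro:system}(b). Then $\psi=\sum_{l=1}^L\sigma_lg_l$ lies in
$M^0(G)$ and is negative at $x^0$. Hence $F=F_d(G)$.

Finally, let $F$ be compact, and let $f(x)$ be a symmetric matrix polynomial that is
positive definite on $F$. The points of $R\B$ where $f$ is not positive definite form
a compact set disjoint from $F$. Cover it by finitely many sets $\{\psi_i<0\}$ with
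$\psi_i\in M^0(G)$. Apply Theorem~\ref{thm:SH} in $\R[x]$ to the list consisting of
$g_*$ and the $\psi_i$. Substituting the certificates of the $\psi_i$ gives a
certificate for $f$ whose multipliers do not involve $y$.
\end{proof}

For $d=0$, the same proof works with independent variables $y_j$ in place of the
powers $y^{j\delta}$, and with $g_0=1-|x|^2-|w|^2-|y|^2$. Then $G$ consists of a ball
constraint and inequalities that are affine in $y$.

\subsection{Some examples}

\begin{exm}
Let $\omega\geq1$ be the limit of a computable nonincreasing sequence of rationals.
Then $F=[-1,\omega]$ is effectively closed. Take $G$ from Theorem~\ref{thm:univ} with
$d=0$. By Theorem~\ref{thm:SH}, the polynomial $\lambda-x$ has a certificate for
every $\lambda>1$. It has one independent of $y$ if $\lambda>\omega$, and none if
$\lambda<\omega$. So the threshold can be transcendental, although the data are
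rational.

Now take $\omega=2-\sum_{N\text{ halts}}4^{-N-1}\geq5/3$. The digits of $2-\omega$ in
base four determine which $N$ halt. Hence $\omega$ is irrational and not computable.
For this fixed $G$, no algorithm decides for which rational $\lambda\geq3/2$ the
containment $P_G\subseteq\{x\leq\lambda\}$ has a certificate independent of $y$. All
hypotheses of \cite[Theorem 3.1]{KN} hold here, so \cite[Question 5.2]{KN} has no
algorithmic answer even under those hypotheses.
\end{exm}

\begin{exm}
The Mandelbrot set is compact and contains the disk of radius $1/4$ about the origin.
A point lies outside it exactly when some iterate of $0$ has modulus greater than
$2$, so it is effectively closed. Let $F$ be its dilate by the factor $4$. There is
then a finite list $G$ for which every polynomial $f(x_1,x_2)$ positive on $F$ has a
certificate independent of $y$, and every $f(x_1,x_2)$ with such a certificate is
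nonnegative on $F$.
\end{exm}

\section{The Archimedean Condition after Elimination}\label{sc:arch}

We now allow all multipliers, and there are no auxiliary coordinates $w$. We will
build $G$ so that any useful multiplier contains, among its first derivatives, a
record of a halting orbit of $T$.

\subsection{Linear forms that encode an orbit}

Fix $N\in\N$ and let $t=(t_1,t_2)$. Consider vectors
\[
h=\big(h_0,\ (U_r)_{0\leq r<m},\ (\lambda_r)_{0\leq r<m},\ (\mu_r)_{r\in\cR}\big)
\in\R[t]^\kappa,\qquad\kappa=1+2m+|\cR|,
\]
and the following linear forms in $h$:
\begin{gather*}
X_r=U_r+(t_2-t_1^m)\lambda_r\quad(0\leq r<m),\qquad
Y_r=U_r+(t_2-t_1^{\alpha_r})\mu_r\quad(r\in\cR),\\
Z=\sum_{r=0}^{m-1}t_1^rX_r-\sum_{r\in\cR}t_1^{\beta_r}Y_r-t_1^Nh_0.
\end{gather*}
The forms of \emph{type} $1$ are $h_0$, the $X_r$, the $Y_r$ and $t_2Z$. The forms of
\emph{type} $2$ are $h_0$ and the $U_r$. List all of them, with $h_0$ occurring
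twice, as $a_j^Th$ for $1\leq j\leq J$, where $a_j\in\Z[t]^\kappa$. Let $i(j)$ be the
type of the $j$th form. We call $h$ \emph{admissible} if
\[
a_j^Th\in\R[t_{i(j)}]\qquad\text{for all }j.
\]

\begin{lemma}\label{lem:orbit}
If $N$ halts, there is an admissible $h$ with $h_0=1$. Conversely, if $h$ is
admissible and $h_0\neq0$, then $N$ halts and some entry of $h$ has degree at least
$\lfloor\hgt(N)/m\rfloor$.
\end{lemma}

\begin{proof}
Define a linear map $\mathcal L$ on $\R[\tau]$ by $\mathcal L\tau^j=\tau^{T(j)}$ if
$T(j)$ is defined, and $\mathcal L\tau^j=0$ otherwise. Every $u\in\R[\tau]$ has a
unique expression $u=\sum_{r=0}^{m-1}\tau^ru_r(\tau^m)$, and then
$\mathcal Lu=\sum_{r\in\cR}\tau^{\beta_r}u_r(\tau^{\alpha_r})$.

Suppose $N$ halts. Let $u$ be the sum of $\tau^j$ over its orbit, so that
$u-\mathcal Lu=\tau^N$. Put $h_0=1$ and $U_r=u_r(t_2)$. Since $t_2-t_1^a$ divides
$u_r(t_1^a)-u_r(t_2)$, we can choose $\lambda_r,\mu_r$ such that $X_r=u_r(t_1^m)$ and
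$Y_r=u_r(t_1^{\alpha_r})$. Then $Z=0$, and $h$ is admissible.

Conversely, let $h$ be admissible with $h_0\neq0$. Then $h_0$ is a constant, and
$U_r=u_r(t_2)$ for univariate polynomials $u_r$. As $X_r,Y_r\in\R[t_1]$, the
substitutions $t_2=t_1^m$ and $t_2=t_1^{\alpha_r}$ give $X_r=u_r(t_1^m)$ and
$Y_r=u_r(t_1^{\alpha_r})$. Both $Z$ and $t_2Z$ lie in $\R[t_1]$, so $Z=0$. Therefore
$u=\sum_r\tau^ru_r(\tau^m)$ satisfies
\[
u-\mathcal Lu=h_0\tau^N.
\]
Write $u=u'+u''$, where $u'$ collects the monomials with halting exponents and $u''$
the others. The map $\mathcal L$ preserves both classes. If $N$ did not halt, we
would have $u''-\mathcal Lu''=h_0\tau^N$. This is impossible, because
$(\mathcal Lu'')(1)=u''(1)$. So $N$ halts and $u'-\mathcal Lu'=h_0\tau^N$. Some power
of $\mathcal L$ annihilates $u'$, whence $u'=h_0\sum_{j\geq0}\mathcal L^j\tau^N$.
Thus $\tau^{\hgt(N)}$ occurs in $u$, which gives the degree bound.
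\end{proof}

\subsection{The case of scalar constraints}

Let $\Gamma$ be either the empty list or the single polynomial $R^2-|x|^2$, with
$R>1$ rational. The modules $\QM_\ell(\Gamma)$ are formed over $\R[x]$. Our lifting
variables are $y=(t,v,W)$, where $v=(v_1,\ldots,v_J)$ and $W$ is a $2\times\kappa$
matrix. Let $e_0$ be the unit vector of the coordinate $h_0$, and put
\[
q:=1-|x|^2,\qquad H(t,v):=e_0e_0^T+\sum_{j=1}^Jv_j\,a_j(t)a_j(t)^T.
\]
Let $G_N$ be the list
\begin{equation}\label{eq:GN}
\Gamma,\qquad v_j,\quad 1-v_j,\quad v_j(1-t_{i(j)}^2)\quad(1\leq j\leq J),\qquad
\pm\text{ the entries of }W^TW-qH.
\end{equation}
It can be computed from $N$. Its length and its number of variables do not depend on
$N$.

On $S_{G_N}$ we have $q\,e_0^THe_0=|We_0|^2$ and $e_0^THe_0\geq1$, so $q\geq0$.
Conversely, each $x\in\B$ lifts to $t=0$, $v=0$, $W=\zeta e_0^T$, where
$\zeta\in\R^2$ and $|\zeta|^2=q(x)$. Hence $P_{G_N}=\B$.

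\begin{theorem}\label{thm:switch}
The following hold for $G=G_N$ and every $\ell\geq1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $N$ halts, then $M_\ell(G)$ contains every symmetric $\ell\times\ell$ matrix
polynomial in $x$ that is positive definite on $\B$.
\item If $N$ does not halt, then $M_\ell(G)=\QM_\ell(\Gamma)$.
\item If $N$ halts and $f\in M_\ell(G)\setminus\QM_\ell(\Gamma)$, then every
certificate for $f$ has a multiplier of degree at least $\lfloor\hgt(N)/m\rfloor$
in $y$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
Take an admissible $h$ with $h_0=1$. Put $\sigma_j=(a_j^Th)^2\in\R[t_{i(j)}]$ and
$s=\sum_jv_j\sigma_j$. Then $s\in\QM(G_N)$ and
\[
q\,(1+s)=|Wh|^2-h^T(W^TW-qH)h\in\QM(G_N).
\]
Choose $C_j>\max_{[-1,1]}\sigma_j$. By Theorem~\ref{thm:SH},
$C_j-\sigma_j\in\QM(1-t_{i(j)}^2)$, and so
\[
C_j-v_j\sigma_j=C_j(1-v_j)+v_j(C_j-\sigma_j)\in\QM(G_N).
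\]
Thus $C-s\in\QM(G_N)$ for $C=\sum_jC_j$.

Let $S$ be a new variable. The list $S,\ C-S,\ q(1+S)$ in $\R[x,S]$ defines
$\B\times[0,C]$. Its quadratic module contains
\begin{align*}
1+C-|x|^2&=q(1+S)+(C-S)+S|x|^2,\\
C\,S(C-S)&=S^2(C-S)+(C-S)^2S,
\end{align*}
and the sum of these two polynomials shows that it is archimedean. Apply
Theorem~\ref{thm:SH} to this list, and substitute $S=s$.
\end{proof}

Parts (ii) and (iii) follow from the next proposition. It allows products of the
constraints, and it requires the identity to hold only on $S_{G_N}$.

\begin{prop}\label{pro:rigid}
Let $f(x)$ be a symmetric $\ell\times\ell$ matrix polynomial. Suppose that
\begin{equation}\label{eq:weak}
f=\sum_lg_l\,p_lp_l^T\qquad\text{on }S_{G_N},
\end{equation}
where $p_l\in\R[x,y]^\ell$ and each $g_l$ is a product, possibly empty, of entries of
$G_N$. Assume either that $N$ does not halt, or that $N$ halts and all $p_l$ have
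degree less than $\lfloor\hgt(N)/m\rfloor$ in $t$. Then $f\in\QM_\ell(\Gamma)$.
\end{prop}

\begin{proof}
Call $l$ \emph{essential} if every factor of $g_l$ is in $\Gamma$ or has the form
$1-v_j$. All other terms of \eqref{eq:weak} vanish at the points of $S_{G_N}$ with
$v=0$. Let $p$ be an entry of $p_l$ for an essential $l$.

Fix $x\in\B$ and $\zeta\in\R^2$ with $|\zeta|^2=q(x)$, and put
$\zeta^\perp=(-\zeta_2,\zeta_1)$. For $1\leq j\leq J$ and $\epsilon\in\R$, consider
the point
\[
\gamma_j(\epsilon,t):=
\big(x,\ t,\ v=\epsilon^2e_j,\ W=\zeta e_0^T+\epsilon\,\zeta^\perp a_j(t)^T\big).
\]
Since $\zeta$ and $\zeta^\perp$ are orthogonal and have equal length, this point
satisfies $W^TW=qH$. It lies in $S_{G_N}$ whenever $|\epsilon|\leq1/2$ and
$|t_{i(j)}|\leq1$, whatever the other coordinate of $t$ is. At these points every
term of \eqref{eq:weak} is positive semidefinite, so $g_lp^2\leq\tr f(x)$. Moreover
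$g_l$ is bounded below there by a positive constant. Lemma~\ref{lem:strip} gives
\begin{equation}\label{eq:sep}
p(\gamma_j(\epsilon,t))\in\R[\epsilon,t_{i(j)}].
\end{equation}

Let $\nabla_Wp$ be the $2\times\kappa$ matrix of partial derivatives with respect to
$W$, and define
\[
h(t):=\big(\nabla_Wp(x,t,0,\zeta e_0^T)\big)^T\zeta^\perp\in\R[t]^\kappa.
\]
This vector does not depend on $j$, and its degree is at most the degree of $p$ in
$t$. The derivative of \eqref{eq:sep} with respect to $\epsilon$ at $0$ is $a_j^Th$.
Hence $h$ is admissible. Under either assumption, Lemma~\ref{lem:orbit} forces
$h_0=0$.

Now $h_0(0)$ is the derivative of $\bar p(x,\zeta):=p(x,0,0,\zeta e_0^T)$ in the
direction $\zeta^\perp$. As $x$ and $\zeta$ were arbitrary, $\bar p(x,\cdot)$ is
constant on the circle $|\zeta|^2=q(x)$ for each $x\in\B$. The average of $\bar p$
over all rotations of $\zeta$ is a polynomial in $x$ and $|\zeta|^2$. Substituting
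$q(x)$ for $|\zeta|^2$, we obtain $\tilde p\in\R[x]$ with
\[
\bar p(x,\zeta)=\tilde p(x)\qquad\text{whenever }|\zeta|^2=q(x).
\]

Do this for every entry of every essential $p_l$, and evaluate \eqref{eq:weak} at
$(x,0,0,\zeta e_0^T)$. We get
\[
f(x)=\sum_{l\text{ essential}}\tilde g_l(x)\,\tilde p_l(x)\tilde p_l(x)^T
\qquad(x\in\B),
\]
where each $\tilde g_l$ is $1$ or a power of the polynomial in $\Gamma$. Since $\B$
has interior points, this is a polynomial identity. Thus $f\in\QM_\ell(\Gamma)$.
\end{proof}

Here is what Theorem~\ref{thm:switch} means for \eqref{eq:cert}. Let $Q$ be linear in
$z$, and let $Q(x,z)\succ0$ be solvable for each $x\in\B$. The proof of
\cite[Theorem 3.1]{KN} gives a polynomial tuple $p$ with $Q(x,p(x))\succ0$ on $\B$.
If $N$ halts, every such $Q$ therefore has a certificate. If $N$ does not halt, a
certificate can exist only when $P_Q\supseteq R\B$, or when $P_Q=\R^n$ in the case of
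empty $\Gamma$. By (iii), even for the halting $N$ there is no computable bound on
the degree in $y$ that is needed for a fixed $f$ as in (i) outside
$\QM_\ell(\Gamma)$.

\subsection{The case of quadratic constraints}

Next we make $S_G$ compact and bring $G$ close to a linear pencil.

\begin{theorem}\label{thm:forms}
For each of the following classes, one can compute from $N$ a member $G$ with
rational coefficients such that $P_G=\B$, $\Gamma\subseteq M(G)$, and parts {\rm(i)}
and {\rm(ii)} of Theorem~\ref{thm:switch} hold.
\begin{enumerate}[label={\rm(\alph*)}]
\item $G$ is diagonal and $\QM(G)$ is a preordering, that is, closed under products.
\item $G$ is diagonal of degree at most two, and $S_G$ is compact.
\item $G$ is the direct sum of a linear pencil and one scalar quadratic polynomial,
and $S_G$ is compact.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take all products of distinct entries of $G_N$, and use
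Proposition~\ref{pro:rigid}.

(b) We first make the set compact, using the parity argument behind the
non-archimedean example of Jacobi and Prestel \cite{JP}. Let $\xi,\eta$ be new
lifting variables, and let $\widehat G$ be $G_N$ followed by
\[
\xi,\qquad\eta,\qquad g:=-|t|^2-|v|^2-\xi-\eta-\xi\eta.
\]
These entries are all nonnegative exactly when $t,v,\xi,\eta$ vanish. Then
$W^TW=q\,e_0e_0^T$. So $S_{\widehat G}$ is compact and projects onto $\B$. Part (i)
is inherited from $G_N$.

For (ii), let $f\in M_\ell(\widehat G)$ and write
\[
f=F_0+\xi F_1+\eta F_2+gF_3.
\]
Here $F_0$ is in the module generated by $G_N$ over the enlarged ring, and
$F_1,F_2,F_3$ are sos matrices. Fix a point of $S_{G_N}$ and take traces. Each
$\tr F_i$ becomes a nonnegative polynomial in $(\xi,\eta)$. If it is nonzero, its
lexicographic leading monomial has even exponents. The leading monomials of
$1,\xi,\eta,g$ are $1,\xi,\eta,\xi\eta$. So the nonzero summands have leading
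monomials in distinct parity classes, and the largest of them cannot cancel. Since
the sum is constant, $F_1,F_2,F_3$ vanish at the chosen point for all $\xi,\eta$.
Therefore $f=F_0|_{\xi=\eta=0}$ on $S_{G_N}$, and Proposition~\ref{pro:rigid}
applies.

To lower the degree, introduce a new lifting variable for each monomial of degree at
least two that divides a monomial of $\widehat G$. Define these variables recursively
by quadratic equations, each included with both signs. Replace each entry of
$\widehat G$ by the corresponding affine polynomial. The new set is the graph of a
polynomial map on $S_{\widehat G}$, so it is compact and has the same projection. The
new module contains the ideal of the equations, and hence the old entries.
Conversely, substituting monomials for the new variables turns a new certificate into
an old one. So $M_\ell$ is unchanged.

(c) We use the standard semidefinite lifting of a quadratic system. Start with the
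list from (b), and let $u$ be the vector of all its variables. Introduce a symmetric
matrix $Y$ of new lifting variables, and replace each product $u_iu_j$ in the list by
$Y_{ij}$. Take the direct sum of the resulting affine entries with
\[
\begin{bmatrix}1&u^T\\u&Y\end{bmatrix}\qquad\text{and}\qquad|u|^2-\tr Y.
\]
Put $D=Y-uu^T$. The new constraints say that $D\succeq0$ and $\tr D\leq0$, so $D=0$.
The new set is again a graph over the old one.

Evaluating the matrix block on the vector $(-a^Tu,a)$ shows that $a^TDa\in\QM(G)$ for
every constant vector $a$. Also $-\tr D\in\QM(G)$. It follows that
$\pm D_{ii}\in\QM(G)$, and then that
\[
\pm2D_{ij}=(e_i\pm e_j)^TD(e_i\pm e_j)-D_{ii}-D_{jj}\in\QM(G)\qquad(i\neq j).
\]
So the old entries lie in the new module. Conversely, the substitution $Y=uu^T$ turns
the matrix block into an sos matrix and the quadratic entry into zero. Again $M_\ell$
is unchanged.
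\end{proof}

Compactness of $S_G$ cannot be added in (a). A finitely generated preordering with
compact $S_G$ is archimedean by Schm\"udgen's theorem \cite{Schm}, and then (ii)
fails.

\begin{cor}\label{cor:undec}
Let $n=1$. In each of the three classes of Theorem~\ref{thm:forms}, the following
problems are undecidable for rational $G$ with $P_G=[-1,1]$.
\begin{enumerate}[label={\rm(\arabic*)}]
\item Given that $9-x^2\in M(G)$, decide whether $Q=\diag(2-x,\,2+x)$ has a
certificate \eqref{eq:cert}.
\item Decide whether $M(G)$ is archimedean.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), take $\Gamma=(9-x^2)$. The matrix $Q$ is positive definite on $[-1,1]$ and
is not positive semidefinite at $x=3$. So it has a certificate if and only if $N$
halts. For (2), take $\Gamma$ empty. If $N$ halts, then $2-x^2\in M(G)$. Otherwise
$M(G)$ consists of the sos polynomials and is not archimedean. Now apply
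Theorem~\ref{thm:Conway}.
\end{proof}

\subsection{An example with two lifting variables}

The matrix $W$ serves to replace a matrix inequality by scalar constraints. If matrix
constraints are allowed, it can be omitted.

\begin{exm}\label{ex:two}
Let the coordinates of the projection be $(x,v_1,v_2)\in\R^3$, and let $y=(t_1,t_2)$.
Put $H'=e_0e_0^T+\sum_jv_{i(j)}a_ja_j^T$. Let $G$ be the direct sum of $(1-x^2)H'$
and the list
\[
9-x^2,\qquad v_i,\quad1-v_i,\quad v_i(1-t_i^2)\quad(i=1,2).
\]
Then $P_G=[-1,1]\times[0,1]^2$. The module $\QM(G)\cap\R[x,v_1,v_2]$ is archimedean,
because it contains $9-x^2$ and $v_i(1-v_i)$. We claim that $4-x^2\in\QM(G)$ if and
only if $N$ halts.

If $N$ halts, the proof of Theorem~\ref{thm:switch}(i) applies with
$s=\sum_jv_{i(j)}\sigma_j$, since $(1-x^2)(1+s)=h^T(1-x^2)H'h$.

Suppose that $N$ does not halt and that a certificate exists. Consider one of its
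terms $(1-x^2)\,p^TH'p$. Take $|x|<1$, $v=\epsilon e_i$ with $0<\epsilon<1$, and
$|t_i|\leq1$. Such points lie in $S_G$, so $(1-x^2)\,\epsilon\,(a_j^Tp)^2\leq4$ for
every $j$ of type $i$. By Lemma~\ref{lem:strip}, $a_j^Tp(x,\epsilon e_i,t)$ does not
involve the other coordinate of $t$. Setting $\epsilon=0$, we see that $p(x,0,t)$ is
admissible for every real $x$. So $e_0^Tp(x,0,t)=0$ by Lemma~\ref{lem:orbit}, and the
term vanishes at $v=0$. All remaining terms are nonnegative at $x=3$, $v=0$, $t=0$,
where $4-x^2=-5$. This is a contradiction.
\end{exm}

\section{Conclusions and discussion}\label{sc:con}

We have examined two ways to reduce the role of the lifting variables in the
Positivstellensatz of \cite{KN}. Bounding the degree of the multipliers in $y$ can
replace a ball by any larger effectively closed set, as seen by polynomials in part
of the coordinates. Assuming the archimedean condition only after elimination makes
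the existence of a certificate undecidable, even for a containment with a fixed
margin and with only one nonlinear constraint.

\subsection{Some open questions}

In Theorem~\ref{thm:switch}, the set cut out by $M(G)$ cannot be computed from $G$,
but it is a ball or all of $\R^n$. We have not proved a version of
Theorem~\ref{thm:univ} for unrestricted multipliers.

\begin{ques}
Is the set $\{x:f(x)\geq0\text{ for all }f\in M(G)\}$ always semialgebraic?
\end{ques}

The proof of Theorem~\ref{thm:univ} uses the coordinates $w$, on which the
multipliers may depend but the tested polynomial does not.

\begin{ques}
Which sets $F_d(G)$ occur when there are no coordinates $w$?
\end{ques}

With no lifting variables, $M(G)=\QM(G)$ and Theorem~\ref{thm:SH} applies. With two,
Example~\ref{ex:two} gives undecidability.

\begin{ques}
Suppose there is one lifting variable, $P_G$ is compact and $M(G)$ is archimedean. Is
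it decidable whether a given polynomial that is positive on $P_G$ lies in $M(G)$?
\end{ques}

\end{document}
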